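# Reward-oriented Causal Representation Learning under Arbitrary Nonlinear Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-oriented causal representation learning (CRL), a learner searches the $2^n$ combinations of interventions on $n$ latent variables for the one with the largest expected reward. It sees the variables only through an unknown transformation. Existing guarantees require this transformation to be linear and proceed by recovering the latent model. This paper removes both requirements for linear Gaussian causal models. The transformation may be nonlinear or stochastic, provided that some member of a known class $\mathcal H$ inverts it. The graph is unknown, each node has one soft or hard intervention, and no identifiability condition is imposed. Over a horizon $T$, the proposed algorithm has regret

$$\mathrm{poly}(n,\kappa)\,\big(\sqrt T+T^{1/3}\log^{2/3}|\mathcal H|\big)\log T,$$

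where $\kappa$ controls the conditioning and the mean shifts of the latent model. The $\sqrt T$ rate is optimal, and its coefficient does not depend on the transformation. The algorithm learns a representation of the *interventions*: $n^2$ features, obtained without rewards, in which the latent moments under all $2^n$ interventions are uniformly close to low-degree polynomials.

## 1 Introduction

Suppose that causally related latent variables generate high-dimensional observations, and that an experimenter can modify the mechanism of any subset of them. A principal motivation for CRL is to use the observations to decide which mechanisms to modify. We ask whether this can be done with polynomially many samples when the observations are arbitrary nonlinear functions of the latent variables.

**CRL literature.** Identifiability from interventions has been established for linear transformations [2], for linear Gaussian models under nonlinear transformations [3], and for nonparametric models [4]. Finite-sample results are available for linear transformations [5, 6], and for a parametric probit model with paired samples [7]. Extrapolation to unseen interventions has been studied mainly as a question of identifiability [8–10].

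**Reward-oriented CRL.** Yan, Acartürk, and Tajer [1] proposed learning the latent model only as accurately as a reward requires. For linear transformations, they estimate the graph and variables from single-node interventions and obtain regret of order $T^{2/3}$. They leave nonlinear transformations open and identify finite-sample nonlinear CRL as the missing ingredient [1, Appendix J]. We solve the nonlinear problem for Gaussian noise without that ingredient. To our knowledge, no regret bound that is polynomial in $n$ and sublinear in $T$ was known in this setting.

Table 1: Regret bounds. In [1], $d$ is the observed dimension and $u$ is a graph parameter.

| Method | Transformation | Latent noise | Latent recovery | Regret, up to logarithms |
|---|---|---|---|---|
| Unstructured bandit | any | sub-Gaussian | none | $\sqrt{2^nT}$ |
| [1] | linear | bounded | required | $d^{1/3}n^{1/3}u^{2/3}T^{2/3}+u\sqrt T$ |
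| Theorem 2 | any, inverted by $\mathcal H$ | Gaussian | none | $\mathrm{poly}(n,\kappa)(\sqrt T+T^{1/3}\log^{2/3}\lvert\mathcal H\rvert)$ |

**Connection to causal bandits.** Causal bandit algorithms observe the causal variables directly [11–13]. Our observation model is that of reinforcement learning and control from rich observations [14, 15]. There, exploration relies on finitely many latent states or on Gaussian control inputs chosen by the learner. Here the latent space is continuous, and the learner can only switch between unknown mechanisms.

Our main findings are as follows.

- **Optimal rate under nonlinear mixing.** Regret $\tilde O(\sqrt T)$ is achievable with polynomial dependence on $n$. The class $\mathcal H$ enters only a lower-order term.
- **A coarse representation suffices.** Features learned to accuracy $\gamma$ describe all interventions to accuracy of order $\gamma^r$ through polynomials of degree $6r$.
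- **Local information determines global effects.** Classifying observations from neighboring interventions reveals the relative geometry of any three mechanisms. Polynomially many such views, chosen adaptively, can be assembled without errors growing exponentially in the causal depth.

Several ingredients come from earlier work. Precision differences are the central statistic of [2]. Quadratic log-likelihood ratios and their estimation by classification appear in [3]. Recovering signs by linear algebra over $\mathbb F_2$ is familiar from determinantal point processes [17]. Our triangular systems are related to read-once determinants, which [18] learns from exact black-box evaluations. We have only noisy, unsigned evaluations on the Boolean cube.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm. For $a\in\{0,1\}^n$, the vector $a\oplus i$ has bit $i$ flipped, $a_{>j}$ has bits $1,\dots,j$ set to zero, and $D_a=\mathrm{diag}(a)$. The letter $C$ denotes an absolute constant that may change between occurrences. We write $x\lesssim y$ for $x\le(n\kappa)^Cy$, and set $\mathrm{sgn}(0)=1$.

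## 2 Reward-oriented CRL Framework

**Data-generating process.** An unknown directed acyclic graph $\mathcal G$ on $[n]$ governs a latent vector $Z\in\mathbb R^n$. Node $i$ has two mechanisms, indexed by $b\in\{0,1\}$:

$$Z_i=[B^b]_i\,Z+\nu_i^b+\sigma_i^b\,\varepsilon_i .$$

The rows $[B^0]_i$ and $[B^1]_i$ are supported on the parents of $i$, the scales $\sigma_i^b$ are positive, and the $\varepsilon_i$ are independent standard Gaussians. All parameters are unknown. The observation $X$ is drawn from an unknown conditional distribution given $Z$, which interventions do not change. This includes $X=g(Z)$ for an injective map $g$.

**Interventions.** An intervention $a\in\mathcal A=\{0,1\}^n$ selects mechanism $a_i$ at node $i$, and $\mathbb E_a$ is the resulting expectation. Hard interventions are the case $B^1=0$. The two mechanisms of a node may be arbitrarily close or equal.

**Reward-oriented CRL.** The reward is $U=\theta^\top Z+\varepsilon_U$, where $\theta$ is unknown, $\|\theta\|\le1$, and $\varepsilon_U$ is independent, centered, and 1-sub-Gaussian. In round $t$ the learner chooses $a(t)$ and receives a fresh pair $(X,U)$. With $\mu_a=\mathbb E_a[U]$, the regret is

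$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_a-\mu_{a(t)}\Big).$$

**Representation metric.** Let $S_a$ be the second-moment matrix of the vector $(1,Z)\in\mathbb R^{n+1}$ under $a$. It determines the distribution of $Z$, and $\mu_a$ is linear in it.

**Definition 1** (Reward-sufficient features). *A map $\phi:\mathcal A\to\mathbb R^{n^2}$ is $\gamma$-sufficient if for every integer $r\ge1$ there is a matrix-valued polynomial $P_r$ of degree at most $6r$ such that*

$$\max_{a\in\mathcal A}\|S_a-P_r(\phi(a))\|\le\kappa^3\gamma^r .$$

The learner must know $\phi$, but need not know $P_r$.

**Assumptions.** The learner knows a finite class $\mathcal H$ and a number $\kappa\ge3$ with the following properties.

**Assumption 1** (Decodability). *Some $h^*\in\mathcal H$ satisfies $h^*(X)=Z$ almost surely.*

**Assumption 2** (Conditioning). *The eigenvalues of every $S_a$ lie in $[1/\kappa,\kappa]$.*

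**Assumption 3** (Mean shifts). *For all $a$ and $i$, $\ |\mathbb E_aZ_i-\mathbb E_{a\oplus i}Z_i|\le\sqrt{\log\kappa}\,\min_b\sigma_i^b$.*

The last assumption makes the distributions under neighboring interventions overlap. It follows from Assumption 2 after replacing $\kappa$ by $e^{4\kappa^2}$, so it adds nothing when the conditioning is independent of $n$. We assume $n\ge6$, since otherwise there are at most 32 interventions and they can be treated separately.

## 3 Reward-oriented CRL Algorithm

### 3.1 Algorithmic Overview & Key Properties

The mean $\mu_a$ can have degree $n$ as a polynomial in $a$. The algorithm uses the observations to find features in which a constant degree suffices. It then uses the rewards to run a linear bandit algorithm.

**Precision matrix differences.** Define $e_i^b\in\mathbb R^{n+1}$ by $\langle e_i^b,(1,z)\rangle=(z_i-[B^b]_iz-\nu_i^b)/\sigma_i^b$. Under $a$, the constant $1$ and the $n$ active residuals are orthonormal. Hence

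$$\Theta_a\triangleq S_a^{-1}=\Theta_0+\sum_{i}a_iR_i,\qquad R_i=e_i^1(e_i^1)^\top-e_i^0(e_i^0)^\top. \tag{1}$$

The local differences at $a$ are $R_{i,a}\triangleq S_a^{1/2}(\Theta_{a\oplus i}-\Theta_a)S_a^{1/2}$.

**Lemma 1** (Local queries). *Fix $a\in\mathcal A$, a set $\mathcal I$ of three nodes, and $\epsilon,\delta\in(0,1/2]$. From $(n\kappa/\epsilon)^C\log(|\mathcal H|/\delta)$ observations one can compute symmetric matrices $\hat R_i$ such that, with probability at least $1-\delta$, some orthogonal matrix $O$ satisfies*

$$\|\hat R_i-OR_{i,a}O^\top\|\le\epsilon\qquad\text{for all }i\in\mathcal I .$$

We call this a *local query*. The matrix $O$ is unknown and differs between queries, so the answers are not in a common coordinate system.

A linear change of coordinates of $(1,Z)$ conjugates all the $R_{i,a}$ at a given $a$ by one orthogonal matrix. For the rest of this section we use coordinates in which $\Theta_0=I$. The eigenvalues of $\Theta_a$ then lie in $[\kappa^{-2},\kappa^2]$.

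### 3.2 Key Processes

The parameters are an accuracy $\gamma$ and an integer $r$.

**Stage 1 – Adaptive exploration.** Run the three rules of Section 3.3. Each local query uses fresh samples and has accuracy $\epsilon=(\gamma/(n\kappa))^C$, with $C$ sufficiently large. The output is a feature map $\phi$.

**Stage 2 – Intervention selection.** Represent $a$ by the monomials of degree at most $6r$ in $\phi(a)$, and run phased elimination for linear bandits [16].

### 3.3 Inference & Decision Rules

Let $\zeta=\epsilon^{1/7}$. The statements below hold when all local queries are accurate.

**1 – Ordering rule.** Let $M_i=R_i(I+R_i)^{-1}$. Query all triples at $a=0$. Choose an order of the nodes in which the estimate of $\|R_jM_iR_l\|$ is zero, up to its error bound, whenever $j$ and $l$ precede $i$. Here $j=l$ is allowed. Retain the nodes whose estimate of $\|R_i\|$ is at least $2\zeta$, and relabel them $1,\dots,m$ in this order.

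The order need not be valid for $\mathcal G$. It is valid for a nearby model.

**Lemma 2** (Triangular surrogate). *The ordering rule succeeds. There exist orthonormal vectors $e_1,\dots,e_m$, vectors $y_i\perp e_i,\dots,e_m$, and numbers $s_i>0$, with $\|y_i\|,s_i,1/s_i\lesssim1$, such that*

$$R_i^\circ=(s_ie_i+y_i)(s_ie_i+y_i)^\top-e_ie_i^\top\quad(i\le m),\qquad R_i^\circ=0\quad(i>m)$$

*satisfy $\|R_i^\circ-R_i\|\lesssim\zeta$.*

**2 – Response rule.** Put $S_a^\circ=(I+\sum_ia_iR_i^\circ)^{-1}$. Write $R_j^\circ=p_jp_j^\top-q_jq_j^\top$ with $p_j\perp q_j$. The *responses* to a *source* $v\in\{p_j,q_j\}$ are

$$w_i^a\triangleq y_i^\top S^\circ_{a_{>j}}v,\qquad j<i\le m. \tag{2}$$

A *triangular system* of size $k$ consists of $w^0\in\mathbb R^k$ and a strictly lower triangular matrix $K$. For $a\in\{0,1\}^k$ it defines

$$w^a=(I-KD_a)^{-1}w^0,\qquad K^a=(I-KD_a)^{-1}K .$$

It is *$\beta$-bounded*, for $\beta\ge1$, if all entries of all $w^a$ and $K^a$ have modulus at most $\beta$. For an edge $\{a,b\}$ of the cube, define the pseudometric

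$$d_{ab}(w,w')=\max_i\ \min_{\tau=\pm1}\ \max_{c\in\{a,b\}}|w_i'^{\,c}-\tau w_i^c| .$$

An *edge query* of accuracy $\eta\le1$ returns $(w^a,w^b)$ to within $\eta/2$ in $d_{ab}$. The second rule answers such queries for the responses.

**Lemma 3** (Responses).

1. *The responses to each source form a $\beta$-bounded triangular system with $\beta\lesssim1$.*
2. *An edge query of accuracy $\eta\lesssim\zeta^{1/2}$ can be answered with at most $n$ local queries.*
3. *$S_a^\circ$ is a polynomial of degree at most five in $a$ and the responses, with coefficients of norm $\lesssim1$.*

**3 – Elimination rule.** Treat each source separately. A *survivor* is a $\beta$-bounded system within $\eta/2$ of all answers so far. Start by querying one edge at $0$, and let $\Lambda=23k^2\beta^2$. While two survivors have $d_{ab}>2\Lambda\eta$ on some edge $\{a,b\}$, perform one round:

- Query $\{a,b\}$.
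- Query all edges of the two paths from $0$ to $a$ and to $b$ that switch on bits in increasing order.

Then return any survivor $\hat w$.

**Lemma 4** (Number of rounds). *The elimination rule stops within $k^2+k\log_2(\beta/\eta)$ rounds.*

The true system always survives, so $d_{ab}(\hat w,w)\le2\Lambda\eta$ on every edge. This allows a different sign on each edge. A response can be negligible on most of the cube, so signs cannot simply be carried along a path. They are nevertheless globally consistent.

**Lemma 5** (Global signs). *Suppose that two $\beta$-bounded systems of size $k$ satisfy $d_{ab}(w,w')\le\eta$ on every edge. Then there are $g_i\in\{\pm1\}$ such that*

$$|w_i'^{\,a}-g_iw_i^a|\le27k^{3/2}\beta^2\sqrt\eta\qquad\text{for all }a,i .$$

The feature vector $\phi(a)$ lists the bits of $a$ and the estimated responses $\hat w_i^a$ for all sources. There are at most $n+2\binom n2=n^2$ of these, and we pad with zeros.

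## 4 Regret Analysis

Assumptions 1–3 are in force throughout. We begin with the guarantee for Stage 1.

**Theorem 1** (Sample complexity). *There is an absolute integer $C_0$ such that, for all $\gamma,\delta\in(0,1/2]$, Stage 1 uses at most*

$$(n\kappa/\gamma)^{C_0}\log(|\mathcal H|/\delta)$$

*observations and no rewards. With probability at least $1-\delta$, its output is $\gamma$-sufficient.*

The cost grows as $\gamma^{-C_0}$, while the approximation error falls as $\gamma^r$. Taking $r=2C_0$ makes exploration cheap.

**Theorem 2** (Regret upper bound). *For every $T\ge2$, with $r=2C_0$ and $\gamma,\delta$ chosen as in Appendix D, the algorithm satisfies*

$$\mathcal R_T\le(n\kappa)^C\big(\sqrt T+T^{1/3}\log^{2/3}|\mathcal H|\big)\log T .$$

**Corollary 1** (Predicting all interventions). *For $\alpha,\delta\in(0,1/2]$, one can estimate all $2^n$ means $\mu_a$ to within $\alpha$, with probability at least $1-\delta$, from*

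$$(n\kappa)^C\big(\alpha^{-2}\log(1/\delta)+\alpha^{-1/2}\log|\mathcal H|\big)$$

*samples.*

Standard arguments show that the rate in $T$ cannot be improved and that the observations are indispensable.

**Theorem 3** (Lower bounds).

1. *Even with $X=Z$ and $\kappa=3$, every algorithm has $\mathcal R_T=\Omega(\sqrt T)$ on some instance.*
2. *Let $T\le2^n$. Every algorithm that ignores $X$ has $\mathcal R_T\ge T/2$ on some instance with $\kappa=3n^2$, even if the graph is known.*

**Remark 1** (The $T^{2/3}$ lower bound). Theorem 4 of [1] concerns algorithms that act on an estimate of $Z$ whose error is chosen adversarially. It does not apply to our algorithm.

**Remark 2** (What is learned). The assumptions allow models in which neither $\mathcal G$ nor $Z$ is identifiable. Stage 1 does not depend on the reward, so the same features serve every $\theta$.

## 5 Conclusion

For latent linear Gaussian models, an unknown nonlinear transformation does not prevent $\sqrt T$ regret with polynomial dependence on the number of variables. Coarse features of the interventions are enough, and they can be learned when the latent model cannot.

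The guarantees are statistical, and the algorithm is not computationally efficient. The exponent $C$ comes from a Łojasiewicz inequality in fixed dimension, and we have not computed it. The proof uses Gaussian noise, so it does not cover the bounded noise of [1]. The optimal dependence on $n$ and the necessity of Assumption 3 remain open.

# Supplementary Materials

## A Analysis of Local Queries (Lemma 1)

We first show that a determinant identifies three precision differences. We then show that likelihood ratios determine this determinant, that the identification is stable, and that it can be carried out from samples.

### A.1 Rigidity of Three Mechanisms

For symmetric matrices $R_1,R_2,R_3$, call $i$ *terminal* if $R_i\,[R_j\ \ R_l]$ has rank at most one, where $\{i,j,l\}=\{1,2,3\}$. Call the triple *acyclic* if:

- each $R_i$ has at most one positive and at most one negative eigenvalue;
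- $\mathrm{rank}(R_iR_j)\le1$ for $i\ne j$;
- some index is terminal.

**Lemma 6.** *Two acyclic triples of the same size with the same polynomial $\Delta(t)=\det(I+\sum_it_iR_i)$ are simultaneously orthogonally conjugate.*

*Proof.* Primes denote the second triple. Setting two variables to zero shows that $R_i$ and $R_i'$ have the same nonzero eigenvalues $\lambda_i^x$, $x\in\{+,-\}$. Absent eigenvalues are omitted throughout. Let the columns of $U_i$ be the corresponding unit eigenvectors. Families with equal Gram matrices differ by an orthogonal map. It therefore suffices to make all blocks $U_i^\top U_j$ agree by changing signs of columns.

Each block has rank and norm at most one. Write $U_i^\top U_j=\xi_{ij}\xi_{ji}^\top$, and for $\{i,j,l\}=\{1,2,3\}$ define the following rational functions of $t_i$:

$$m_i^x=\frac{t_i\lambda_i^x}{1+t_i\lambda_i^x},\quad A_{ij}=\sum_x(\xi_{ij}^x)^2m_i^x,\quad L_i=\sum_x\xi_{ij}^x\xi_{il}^xm_i^x,\quad \Gamma_i=A_{ij}A_{il}-L_i^2 .$$

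The functions $m_i^+,m_i^-$ are linearly independent, and

$$m_i^+m_i^-=\omega_i^+m_i^++\omega_i^-m_i^-,\qquad \omega_i^\pm=\frac{|\lambda_i^\mp|}{\lambda_i^++|\lambda_i^-|}\in(0,1). \tag{3}$$

Let $G$ have off-diagonal blocks $U_i^\top U_j$ and zero diagonal blocks. Sylvester's identity gives

$$\bar\Delta\triangleq\Delta\Big/\prod_i\det(I+t_iR_i)=\det\big(I+\mathrm{diag}(m_i^x)\,G\big).$$

At $t_l=0$ this equals $1-A_{ij}A_{ji}$. Hence corresponding entries of $G$ and $G'$ have equal moduli.

If 3 is terminal, we may choose $\xi_{31}=\xi_{32}$, and we write $A_3=A_{31}=A_{32}$. Take the Schur complement of the third block and apply the matrix determinant lemma. With $E=1-A_{12}A_{21}$, this gives

$$\bar\Delta=E-A_3\big[E(A_{13}+A_{23})-2L_1L_2+L_1^2A_{21}+L_2^2A_{12}\big].$$

Equivalently,

$$\bar\Delta=1-\sum_{i<j}A_{ij}A_{ji}+A_3\Phi,\qquad \Phi=2L_1L_2+\Gamma_1A_{21}+\Gamma_2A_{12}. \tag{4}$$

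**Case 1: some index, say 3, is terminal in both triples.** Two rank-one matrices with equal moduli differ by row and column signs. So we can arrange $\xi_{12}=\xi_{12}'$ and $\xi_{21}=\xi_{21}'$, taking all four to be zero if the block vanishes. If both blocks involving 3 vanish, we are done.

Otherwise, take $\xi_{31}=\xi_{32}$ to be a unit vector. After sign changes it is the same in both triples. The vectors $\xi_{13},\xi_{23}$ then agree with their primed versions up to signs of coordinates, and $\Phi=\Phi'$ by (4). With $f_i=(L_i+L_i')/2$ and $g_i=(L_i-L_i')/2$, this says

$$f_1g_2+g_1f_2=f_1g_1A_{21}+f_2g_2A_{12}. \tag{5}$$

We claim that $f_1=f_2=0$ or $g_1=g_2=0$. This is immediate if $\xi_{12}=\xi_{21}=0$, so assume that both are nonzero.

Suppose one of the four functions vanishes, by symmetry $g_1$. Then $g_2(f_1-f_2A_{12})=0$. Either $g_2=0$, or $f_1=f_2A_{12}$. In the latter case, setting $t_2=0$ gives $f_1=0$, and then $f_2=0$.

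Suppose none vanishes. Then $f_i$ and $g_i$ are the two terms of $L_i$, so $f_ig_i=c_im_i^+m_i^-$ with $c_i\ne0$. Expand (5) in the basis $m_1^xm_2^y$. The $2\times2$ coefficient matrix on the left has determinant $\pm c_1c_2$. By (3), the matrix on the right is $c_1\omega_1(\xi_{21}^2)^\top+c_2\xi_{12}^2\omega_2^\top$, where squares are taken by coordinates. Its determinant has modulus

$$|c_1c_2|\,|\det(\omega_1,\xi_{12}^2)|\,|\det(\omega_2,\xi_{21}^2)|<|c_1c_2|\,\|\xi_{12}\|^2\|\xi_{21}\|^2\le|c_1c_2| .$$

This contradiction proves the claim.

After negating $U_3'$ if necessary, we have $L_1'=L_1$ and $L_2'=L_2$. Thus $\xi_{13}$ and $\xi_{13}'$ agree wherever $\xi_{12}$ is nonzero. Each remaining coordinate can be matched by negating a column of $U_1'$, which leaves block $(1,2)$ unchanged. The same holds for $\xi_{23}$.

**Case 2: no index is terminal in both triples.** No block vanishes, since its two indices would be terminal in both. Let 3 be terminal in the first triple and 1 in the second. In both triples normalize $\|\xi_{31}\|=\|\xi_{32}\|=1$ and $\|\xi_{12}\|=\|\xi_{13}\|\le1$. Choose signs so that $\xi_{31}=\xi_{32}$ and $\xi_{12}'=\xi_{13}'$.

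All $\xi_{ij}$ and $\xi_{ij}'$ now agree up to signs of coordinates. In particular $A_{12}=A_{13}$, which we call $A_1$. Applying (4) to each triple gives

$$A_3\Phi=A_1\Phi',\qquad \Phi'=2L_2'L_3'+\Gamma_3'A_{23}+\Gamma_2'A_3 .$$

So $H=\Phi/A_1=\Phi'/A_3$ depends on $t_2$ alone.

Since 1 is not terminal in the first triple, $\xi_{12}=(y,z)$ and $\xi_{13}=\pm(y,-z)$ with $yz\ne0$. Hence $\Gamma_1=4y^2z^2m_1^+m_1^-$. Comparing the coefficients of $m_1^+$ and $m_1^-$ in $\Phi=A_1H$ gives

$$H-\Gamma_2=\pm2L_2+4z^2\omega_1^+A_{21}=\mp2L_2+4y^2\omega_1^-A_{21}.$$

Therefore $L_2=\rho A_{21}$ and $H-\Gamma_2=cA_{21}$, with $|\rho|<1$ and $c>0$. Symmetrically, $L_2'=\rho'A_{23}$ and $H-\Gamma_2'=c'A_{23}$, with $|\rho'|<1$ and $c'>0$. For each $x$,

$$|\xi_{21}^x\xi_{23}^x|=|\rho|(\xi_{21}^x)^2=|\rho'|(\xi_{23}^x)^2,$$

which forces $\xi_{21}^x\xi_{23}^x=0$. So $\xi_{21}$ and $\xi_{23}$ have disjoint supports, $L_2=L_2'=0$, and $\Gamma_2=\Gamma_2'$. Then $cA_{21}=c'A_{23}$, so the two supports are also equal. Both vectors vanish, a contradiction. ∎

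### A.2 Stable Identification

Let $u$ be the first coordinate vector of $\mathbb R^7$. A *configuration* is a tuple $(e_i,\bar e_i,\rho_i)_{i=1}^3$, with $e_i,\bar e_i\in\mathbb R^7$, such that:

- $u,e_1,e_2,e_3$ are orthonormal;
- $\rho_i\ge0$ and $\rho_is_i=1$, where $s_i=\langle e_i,\bar e_i\rangle$;
- in some order of the indices, $\bar e_j\perp e_i$ whenever $j$ precedes $i$.

Configurations form a closed semialgebraic set that does not depend on $n$ or $\kappa$. The triple $R_i=\bar e_i\bar e_i^\top-e_ie_i^\top$ is acyclic, because $R_i$ maps the ranges of its predecessors into the span of $\bar e_i$. Moreover,

$$I+R_i=J_i^\top J_i,\qquad J_i=I+e_i(\bar e_i-e_i)^\top,\qquad\det J_i=s_i. \tag{6}$$

Let $\Delta_0(t)$ be the minor of $I+\sum_it_iR_i$ obtained by deleting the first row and column. On $\mathcal T=[1/5,1/4]^3$ we have $I+\sum_it_iR_i\succeq\frac34I$, so we may define

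$$F(t)=\log\Delta_0(t)+\Delta(t)/\Delta_0(t)-1 .$$

**Lemma 7.** *Any two configurations of norm at most $3\kappa$ satisfy*

$$\min_{O\ \mathrm{orthogonal}}\max_i\|R_i'-OR_iO^\top\|\le\kappa^C\max_{t\in\mathcal T}\|\nabla^2F(t)-\nabla^2F'(t)\|^{1/N}$$

*for an absolute integer $N$.*

*Proof.* Suppose first that the Hessians agree on $\mathcal T$. Then $F-F'$ is affine there, so $\log(\Delta_0/\Delta_0')$ is rational. Restrict to a line through the interior of $\mathcal T$ and differentiate. The derivative of a rational function has zero residues. A logarithmic derivative has a nonzero residue at every complex zero or pole. Hence $\Delta_0/\Delta_0'$ is constant, and its value at $t=0$ is one.

It follows that $\Delta-\Delta'=\ell\Delta_0$ for an affine function $\ell$. By (6), at the origin and at the three coordinate vectors we have $\Delta=\Delta_0\ne0$ and $\Delta'=\Delta_0'$. Thus $\ell=0$, and Lemma 6 shows that the left side vanishes.

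We now use the Łojasiewicz inequality in the following form [19, Theorem 2.6.6 and Proposition 2.6.2]. If $f,g$ are continuous semialgebraic functions on a closed semialgebraic set and $g$ vanishes wherever $f$ does, then

$$|g(x)|^N\le c(1+\|x\|^2)^p|f(x)|$$

for some $N,c,p$. Apply this on pairs of configurations, with $g$ the distance up to conjugation and $f$ the maximal difference of Hessians. Both functions are continuous and semialgebraic, since $\nabla^2F$ is rational with a nonvanishing denominator and both optimizations are over fixed compact semialgebraic sets. ∎

### A.3 Proof of the Finite-sample Guarantee

Label the three nodes $1,2,3$, and put $e_i=S_a^{1/2}e_i^{a_i}$ and $\bar e_i=S_a^{1/2}e_i^{1-a_i}$. Then $R_{i,a}=\bar e_i\bar e_i^\top-e_ie_i^\top$. Rotate so that $S_a^{-1/2}(1,Z)=(1,\xi)$ with $\xi$ standard Gaussian, and so that the six vectors lie in the first seven coordinates.

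They form a configuration. Indeed, $\varepsilon_i$ is independent of all variables that precede $i$ in a causal order, and $s_i=\sigma_i^{a_i}/\sigma_i^{1-a_i}>0$. Assumption 2 gives $s_i\le\|\bar e_i\|\le\kappa$. The same bound at $a\oplus i$ gives $1/s_i\le\kappa$. So the configuration has norm at most $3\kappa$.

Let $p_0$ be the latent density under $a$, and $p_i$ the density under $a\oplus i$. With $t_0=1-t_1-t_2-t_3$, a Gaussian integral gives the Hellinger transform

$$\Psi(t)\triangleq\int\prod_{i=0}^3p_i^{t_i}=e^{-F(t)/2}\prod_{i=1}^3s_i^{t_i}.$$

On $\mathcal T$ we have $\Delta_0\le(1+\kappa^2)^6$. Also $\langle\bar e_i,u\rangle=(\mathbb E_aZ_i-\mathbb E_{a\oplus i}Z_i)/\sigma_i^{1-a_i}$. The Schur complement formula and Assumption 3 therefore give

$$\Delta/\Delta_0-1\le\sum_it_i\langle\bar e_i,u\rangle^2\le\log\kappa .$$

Hence $\Psi\ge\kappa^{-C}$ on $\mathcal T$.

Draw one of the four interventions uniformly at random and observe $X$. Let $\pi(X)$ be the posterior distribution of the label. By Assumption 1, it is the softmax of four quadratic polynomials in $h^*(X)$ with coefficients $\lesssim1$.

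Fix $\chi\in(0,1/2]$. Fit $\pi$ to the label indicators by least squares, over $h\in\mathcal H$ and coefficients on a grid of mesh $\chi/(n\kappa)^C$. Softmax is Lipschitz and $\mathbb E\|Z\|^4\lesssim1$, so this finite class contains a function within $\chi/2$ of $\pi$ in $L^2$. By Hoeffding's inequality and a union bound,

$$C\chi^{-4}\big(\log(|\mathcal H|/\delta)+n^2\log(n\kappa/\chi)\big)$$

samples give $\mathbb E\|\hat\pi-\pi\|^2\le\chi^2$ with probability at least $1-\delta/2$.

Now $\Psi(t)=4\,\mathbb E\prod_{i=0}^3\pi_i(X)^{t_i}$. For $t\in\mathcal T$, all four exponents lie in $[1/5,2/5]$. The integrand and its $t$-derivatives of order at most three are therefore uniformly bounded and uniformly $1/10$-Hölder in $\pi$. Substitute $\hat\pi$ and average over a second sample of the same size. Hoeffding's inequality on a grid in $\mathcal T$ shows that, with probability at least $1-\delta/2$, this estimates $\Psi,\nabla\Psi,\nabla^2\Psi$ uniformly to within $C\chi^{1/10}$.

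For $\chi\le\kappa^{-C}$, we thus know $\nabla^2F=-2\nabla^2\log\Psi$ to within $\kappa^C\chi^{1/10}$. Choose any configuration of norm at most $3\kappa$ consistent with this estimate, and return its matrices padded with zeros. Lemma 7, with $\chi=(\epsilon/\kappa)^C$, proves Lemma 1. ∎

## B Reduction to Triangular Systems

We use the coordinates in which $\Theta_0=I$. On matrices with spectra in $[\kappa^{-C},\kappa^C]$, inverses and square roots are Lipschitz with constant $\lesssim1$.

### B.1 Proof of Lemma 2

The norms $\|R_i\|$ and $\|R_jM_iR_l\|$ are invariant under conjugation. Local queries estimate them with error $\lesssim\epsilon$.

In (6), $J_i^\top x=x$ for $x\perp e_i$. So the bilinear form $M_i=I-(I+R_i)^{-1}$ vanishes on $e_i^\perp$. In a true causal order, this subspace contains the ranges of all earlier $R_j$. The true order thus passes the test.

In the selected order, $\|R_jM_iR_l\|\lesssim\epsilon$ whenever $j,l$ precede $i$. Retained nodes have $\|R_i\|\ge\zeta$, and the others have $\|R_i\|\le3\zeta$. We now choose new vectors $e_i,\bar e_i$ for the retained nodes.

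**Step 1: factoring $R_i$.** The matrix $M_i$ has at most one eigenvalue of each sign. Hence $M_i=\lambda(ef^\top+fe^\top)$ for unit vectors $e,f$, with $|\lambda|\ge\|M_i\|/2\ge\zeta/(2\kappa^2)$. Let $\Pi$ stack the $R_j$ with $j<i$. Since $\|xy^\top+yx^\top\|\ge\|x\|\|y\|$,

$$|\lambda|\,\|\Pi e\|\,\|\Pi f\|\le\|\Pi M_i\Pi^\top\|\lesssim\epsilon=\zeta^7 .$$

Choose $e_i\in\{e,f\}$ with $\|\Pi e_i\|\lesssim\zeta^3$.

Let $\Theta=I+R_i$. The compression of $\Theta^{-1}=I-M_i$ to $e_i^\perp$ is the identity. The Schur complement formula gives

$$\Theta-\frac{\Theta e_ie_i^\top\Theta}{e_i^\top\Theta e_i}=I-e_ie_i^\top .$$

So $R_i=\bar e_i\bar e_i^\top-e_ie_i^\top$ with $\bar e_i=\Theta e_i/(e_i^\top\Theta e_i)^{1/2}$. Here $\|\bar e_i\|\le\kappa$ and $\langle\bar e_i,e_i\rangle\ge1/\kappa$.

**Step 2: approximate orthogonality.** Fix $j<i$ and put $d_\pm=\bar e_j\pm e_j$. Then $2R_j=d_+d_-^\top+d_-d_+^\top$, so $\|d_+\|\|d_-\|\ge\zeta$. Let $x_\pm=\langle d_\pm,e_i\rangle/\|d_\pm\|$, and let

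$$z=\frac{2R_je_i}{\|d_+\|\|d_-\|}=x_-\frac{d_+}{\|d_+\|}+x_+\frac{d_-}{\|d_-\|}.$$

Then $\|z\|\lesssim\zeta^2$ and $2x_+x_-=\langle z,e_i\rangle$. Thus $x_+^2+x_-^2\le\|z\|^2+\|z\|\lesssim\zeta^2$. It follows that $|\langle e_j,e_i\rangle|,|\langle\bar e_j,e_i\rangle|\lesssim\zeta$.

**Step 3: correction.** Orthonormalize $e_1,\dots,e_m$ using the inverse square root of their Gram matrix. Then project each $\bar e_j$ onto the orthogonal complement of the new $e_{j+1},\dots,e_m$. Every vector moves by $\lesssim\zeta$. The corrected vectors have the form $\bar e_j=s_je_j+y_j$, with $s_j\ge1/(2\kappa)$ and $y_j\perp e_j,\dots,e_m$. ∎

### B.2 Proof of Lemma 3

Lemma 2 gives $\|S_a^\circ-S_a\|\lesssim\zeta$ for all $a$. A local query is therefore also a local query of accuracy $\lesssim\zeta$ for the surrogate's local differences $R^\circ_{i,a}$.

**Part 1.** Let $v\perp e_{j+1},\dots,e_m$, as holds for $p_j$ and $q_j$, and let $a=a_{>j}$. Define $x=v+\sum_{l>j}x_le_l$ recursively by $x_l=-a_l\langle y_l,x\rangle/s_l$. This is possible because $y_l\perp e_l,\dots,e_m$. If $a_l=1$, then $\langle s_le_l+y_l,x\rangle=0$, so $R_l^\circ x=-x_le_l$. Hence $(I+\sum_la_lR_l^\circ)x=v$, that is,

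$$S_a^\circ v=v-\sum_{l>j}\frac{a_lw_l^a}{s_l}\,e_l. \tag{7}$$

Taking inner products with $y_i$ gives $w^a=w^0+KD_aw^a$, where $K_{il}=-\langle y_i,e_l\rangle/s_l$ is strictly lower triangular. Definition (2) gives $|w_i^a|\lesssim1$. Column $l$ of $K^a$ is given by (2) with $j=l$ and $v=-e_l/s_l$, so its entries are also $\lesssim1$.

**Part 2.** Consider an edge $\{a,b\}$ with $b=a\oplus l$, where $a$ and $b$ are supported on $\{j+1,\dots,m\}$. Fix $i>l$. Since $w_i$ does not depend on bit $i$, we may set $a_i=b_i=0$. By (7), $S_c^\circ v\perp e_i$ for $c\in\{a,b\}$. Hence, for $c,c'\in\{a,b\}$,

$$w_i^cw_i^{c'}=v^\top S_c^\circ R_i^\circ S_{c'}^\circ v=\mathrm{tr}\big(\tilde v\tilde v^\top N_cR_{i,a}^\circ N_{c'}\big), \tag{8}$$

where $\tilde v=(S_a^\circ)^{1/2}v$, $N_a=I$, and $N_b=(I+R^\circ_{l,a})^{-1}$.

Equation (7) also gives $q_j^\top S_a^\circ p_j=0$. So $\tilde v\tilde v^\top$ is the positive or negative part of $R_{j,a}^\circ$, according to whether $v=p_j$ or $v=q_j$. Taking these parts is Lipschitz in the Frobenius norm.

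The right side of (8) is thus a conjugation-invariant Lipschitz function of three local differences. One local query determines $zz^\top$ for $z=(w_i^a,w_i^b)$, with error $\lesssim\zeta$. Since

$$\|z-z'\|\,\|z+z'\|\le2\|zz^\top-z'z'^\top\|,$$

this determines $z$ up to sign with error $\lesssim\zeta^{1/2}$.

For $i\le l$ we have $w_i^a=w_i^b$. It suffices to set $a_i=0$ and use (8) with $c=c'=a$.

**Part 3.** Switch on the bits of $a$ in decreasing order. By (7), $v^\top S^\circ_{a_{>j}}v'=v^\top v'$ for $v,v'\in\{p_j,q_j\}$. The Woodbury identity then gives

$$S_a^\circ=I-\sum_{j\le m}a_j\left[\frac{(S^\circ_{a_{>j}}p_j)(S^\circ_{a_{>j}}p_j)^\top}{1+\|p_j\|^2}-\frac{(S^\circ_{a_{>j}}q_j)(S^\circ_{a_{>j}}q_j)^\top}{1-\|q_j\|^2}\right].$$

The denominators are eigenvalues of $I+R_j^\circ$, so they are at least $1/(2\kappa^2)$. Substituting (7) proves the claim. ∎

## C Learning from Unsigned Responses

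Every triangular system satisfies the resolvent identity

$$w^a-w^b=K^a(D_a-D_b)w^b. \tag{9}$$

Also, $w_j^a$ does not depend on $a_j$. Flipping bit $j$ therefore changes $w_i^a$ by $\pm K_{ij}^aw_j^a$.

### C.1 Proof of Lemma 4

Let $w$ be the true system. Every survivor is within $\eta$ of it on all queried edges. A *step* of a queried path goes from $c$ to $c^+=c\oplus l$, where $c$ is supported below $l$. In every system it satisfies

$$w_i^{c^+}=w_i^c+K_{il}w_l^c. \tag{10}$$

Consequently, after a step is queried, every survivor satisfies

$$\big||K_{il}'w_l'^{\,c}|-|K_{il}w_l^c|\big|\le2\eta. \tag{11}$$

**Magnitudes.** Before a round, let $W_l$ be the maximum of $\eta$ and the values $|w_l^c|$ on earlier steps in direction $l$. By (11) and boundedness, every survivor satisfies

$$\big||K_{il}'|-|K_{il}|\big|\,W_l\le3\beta\eta. \tag{12}$$

Call the round *ordinary* if all its steps have $|w_l^c|\le2W_l$. Every other round doubles some $W_l\in[\eta,\beta]$. So at most $k\log_2(\beta/\eta)$ rounds are not ordinary.

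**Signs.** Assign to a system $w'$ the vector $\sigma(w')$ with entries

$$\sigma_i=\mathrm{sgn}(w_i'^{\,0}w_i^0),\qquad\sigma_{il}=\mathrm{sgn}(K_{il}'K_{il})\quad(l<i).$$

Such vectors lie in a multiplicative group of order at most $2^{k^2}$.

For a round with edge $\{a,b\}$, introduce unknown signs $\tau_i^c$ at all vertices of its two paths. Impose the following constraints on $(\sigma,\tau)$.

1. $\tau_i^0=\sigma_i$.
2. For each step and each $i$, label the three terms of (10) by $\tau_i^{c^+}$, $\tau_i^c$, and $\sigma_{il}\tau_l^c$. The terms whose true modulus exceeds $2\eta$ must have equal labels.
3. $\tau_i^a=\tau_i^b$ whenever $|w_i^a|$ and $|w_i^b|$ both exceed $2\eta$.

The solutions form a group. Its projection $\mathcal V$ onto the $\sigma$-coordinates is a subgroup. It depends only on the true system and the round.

*Every system $w'$ that survives the round has $\sigma(w')\in\mathcal V$.* Take $\tau_i^c=\mathrm{sgn}(w_i'^{\,c}w_i^c)$. Constraints 1 and 3 are immediate. The three true terms in (10), multiplied by their labels, differ from those of $w'$ by at most $\eta$, $\eta$, and $2\eta$. They therefore satisfy (10) up to $4\eta$. If the labels are not all equal, comparison with the exact identity shows that the term with the minority label has modulus at most $2\eta$. This proves constraint 2.

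*In an ordinary round, a current survivor with $\sigma(w')\in\mathcal V$ has $d_{ab}(w,w')\le\Lambda\eta$.* Take a corresponding solution $\tau$, and put $x_i^c=\tau_i^cw_i^c$. The initial query gives $\|x^0-w'^{\,0}\|_\infty\le\eta$. Changing the label of a small term costs at most $4\eta$. Constraint 2 and (12) therefore give, at each step,

$$|x_i^{c^+}-x_i^c-K_{il}'x_l^c|\le12\eta+6\beta\eta\le18\beta\eta .$$

An error is propagated by the remaining steps of the path. By (10), their composition is $(I-K'D_{c'})^{-1}=I+K'^{\,c'}D_{c'}$, where $c'$ indicates the remaining bits. Its $\ell_\infty$ operator norm is at most $k\beta$. Hence

$$\|x^c-w'^{\,c}\|_\infty\le19k^2\beta^2\eta\qquad\text{for }c\in\{a,b\}.$$

By constraint 3, we can use a common sign at $a$ and $b$ at a further cost of at most $4\eta$. This proves the claim.

In every round, one of the two disagreeing survivors has $d_{ab}(w,w')>\Lambda\eta$. If the round is ordinary, its sign vector lies in all earlier subgroups but not in the current one. The intersection of the subgroups thus shrinks by a factor of at least two. There are at most $k^2$ ordinary rounds. ∎

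### C.2 Proof of Lemma 5

Put $\lambda=3\beta\sqrt{k\eta}$ and $\tau_i^c=\mathrm{sgn}(w_i'^{\,c}w_i^c)$. We may assume $0<\lambda\le1$, so that $\eta<\lambda$. For all $i$ and $c$, we have $|w_i'^{\,c}-\tau_i^cw_i^c|\le\eta$.

It suffices to show that $\tau_i^c$ is constant on $\{c:|w_i^c|>4k\beta\lambda\}$. Calling this constant $g_i$, the error is then at most $8k\beta\lambda+\eta\le9k\beta\lambda$ everywhere.

Suppose instead that $|w_{i_0}^a|,|w_{i_0}^b|>4k\beta\lambda$ and $\tau_{i_0}^a\ne\tau_{i_0}^b$.

**Step 1: removing weak disagreements.** While some $j$ has $a_j\ne b_j$ and $|w_j^a|<\lambda$, flip $a_j$. Do the same with $a$ and $b$ exchanged, until neither operation applies. Each flip reduces the Hamming distance, so there are at most $k$ flips. Each changes $w_{i_0}$ by at most $\beta\lambda$ and $w_{i_0}'$ by at most $2\beta\lambda$. Neither quantity changes sign.

At the end, $\tau_{i_0}^a\ne\tau_{i_0}^b$ still holds. Moreover, $|w_j^a|,|w_j^b|\ge\lambda$ for $j=i_0$ and for every $j$ with $a_j\ne b_j$.

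**Step 2: the first inconsistent node.** Let $i$ be the smallest index with $|w_i^a|,|w_i^b|\ge\lambda$ and $\tau_i^a\ne\tau_i^b$. Put $\tau=\tau_i^a$. Consider $j<i$ with $a_j\ne b_j$. By minimality, $\tau_j^a=\tau_j^b$, and we call this sign $\tau_j$.

Since $|w_i^a|>\eta$, the sign that matches coordinate $i$ on the edge $\{a,a\oplus j\}$ is $\tau$. Therefore

$$|K_{ij}'^{\,a}w_j'^{\,a}-\tau K_{ij}^aw_j^a|\le2\eta .$$

Using $|w_j^a|\ge\lambda$, we get $|\tau_jK_{ij}'^{\,a}-\tau K_{ij}^a|\le3\beta\eta/\lambda$. Because the same sign $\tau_j$ applies at $b$,

$$|K_{ij}'^{\,a}w_j'^{\,b}-\tau K_{ij}^aw_j^b|\le4\beta^2\eta/\lambda .$$

Apply (9) to both systems. Only the indices $j$ just considered contribute, so

$$|w_i'^{\,b}-\tau w_i^b|\le\eta+4k\beta^2\eta/\lambda\le5k\beta^2\eta/\lambda<\lambda .$$

But $\tau_i^b=-\tau$, so the left side is at least $|w_i^b|\ge\lambda$. This is a contradiction. ∎

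## D Proofs of the Main Results

### D.1 Sample Complexity (Theorem 1)

Suppose that all local queries are accurate. By Lemmas 2–4, the number of queries is at most some $Q\lesssim\log(1/\epsilon)$. Stop Stage 1, with an arbitrary output, if a rule fails or this budget is exceeded. Give each query failure probability $\delta/Q$. Since each uses fresh samples, Lemma 1 gives the stated cost and probability.

By Lemma 5, applied with accuracy $2\Lambda\eta$, every estimated response equals the true one up to a fixed sign and a uniform error $\lesssim\zeta^{1/4}=\epsilon^{1/28}$. Substitute the estimates, multiplied by these signs, into the polynomial of Lemma 3. This gives a polynomial $\tilde S_a$ of degree at most five in $\phi(a)$ with

$$\max_a\|\tilde S_a-S_a\|\lesssim\epsilon^{1/28}.$$

We refine this approximate inverse by a Neumann series. By (1), the *true* matrix $\Theta_a$ is affine in $a$. So $E_a=I-\Theta_a\tilde S_a$ has degree at most six in $\phi(a)$, and the choice of $\epsilon$ gives $\|E_a\|\le\gamma$. Since $\tilde S_a=S_a(I-E_a)$,

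$$S_a-\tilde S_a\sum_{l=0}^{r-1}E_a^l=S_aE_a^r .$$

The subtracted term has degree at most $6r$, and the right side has norm at most $\kappa^2\gamma^r$. Returning to the original coordinates costs a factor of at most $\kappa$. ∎

### D.2 Regret Upper Bound (Theorem 2 and Corollary 1)

We use two results of [16]. Suppose that the means of $A$ arms are uniformly within $\varrho$ of a linear function of known $d$-dimensional features.

- **[16, Proposition 5.1].** If all gaps are at most one and the noise is 1-sub-Gaussian, phased elimination has regret at most $C\big(\sqrt{dT\log(AT)}+\varrho T\sqrt d\log T\big)$. Actions are fixed before each phase, so the proof allows the noise distribution to depend on the arm.
- **[16, Theorem 4.4 and Proposition 4.5].** The features determine a set of at most $4d\log\log d+16$ arms with the following property. Given their means to within $\varrho'$, weighted least squares predicts every mean to within $\varrho+(\varrho+\varrho')\sqrt{2d}$.

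Let $r=2C_0$. Stage 2 has dimension $d\le(n^2+1)^{6r}\lesssim1$. If $\phi$ is $\gamma$-sufficient, then $\varrho\le\kappa^3\gamma^r$. We have $|\mu_a|\le\sqrt\kappa$, and $U-\mu_a$ is $\sqrt{\kappa+1}$-sub-Gaussian. Dividing rewards by $2\sqrt\kappa$ gives the required normalization.

Set $\delta=1/T$, $L=\log(|\mathcal H|T)$, and $\gamma^r=(L/T)^{2/3}$. If $\gamma>1/2$, then $T\le CL$ and the theorem holds for any algorithm. Otherwise, Stage 1 lasts $\lesssim\gamma^{-r/2}L=T^{1/3}L^{2/3}$ rounds. Each round costs at most $2\sqrt\kappa$, and the failure event contributes at most $2\sqrt\kappa$ in total. Hence

$$\mathcal R_T\lesssim T^{1/3}L^{2/3}+\sqrt{T\log T}+T^{1/3}L^{2/3}\log T .$$

Since $T^{1/3}\log^{2/3}T\le C\sqrt T$, Theorem 2 follows.

For Corollary 1, take $\gamma^r=\varrho'=\alpha/(n\kappa)^C$. Stage 1 costs $\lesssim\alpha^{-1/2}\log(|\mathcal H|/\delta)$ samples. Estimating the selected means to within $\varrho'$ costs $\lesssim\alpha^{-2}\log(1/\delta)$ samples. The second cited result completes the proof. ∎

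### D.3 Lower Bounds (Theorem 3)

In both parts, $\varepsilon_U$ is standard Gaussian.

**Part 1.** Let $Z_1=a_1+\varepsilon_1$, and let $Z_i=\varepsilon_i$ for $i>1$. Consider the two instances with $U=\pm T^{-1/2}Z_1+\varepsilon_U$. Their optimal values of $a_1$ differ, and a wrong choice costs $T^{-1/2}$. The Kullback–Leibler divergence between the two histories is at most 4. The Bretagnolle–Huber inequality gives regret at least $e^{-4}\sqrt T/8$ on one of them.

**Part 2.** Fix $s\in\mathcal A$ and set $Z_0=1$. Let

$$Z_i=\begin{cases}Z_{i-1}+\varepsilon_i,&a_i=s_i,\\ \sqrt i\,\varepsilon_i,&a_i\ne s_i,\end{cases}\qquad U=Z_n+\varepsilon_U .$$

The traces of $S_a$ and $\Theta_a$ are at most $3n^2$. Mean shifts are at most one, and noise scales are at least one. So the assumptions hold with $\kappa=3n^2$.

Under $a$, the reward has law $\mathcal N(\mathbb 1\{a=s\},n+1)$. Run the algorithm on rewards that are always $\mathcal N(0,n+1)$. Some $s$ is then played at most $T2^{-n}\le1$ times in expectation. The divergence from this history to the history under $s$ is at most $1/4$. By Pinsker's inequality, the expected number of plays of $s$ under instance $s$ is at most $T2^{-n}+T/\sqrt8\le T/2$. Every other play has regret one. ∎
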